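# An elementary derivation of the multi-target linear shrinkage weights for a large precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue and Wang obtained almost sure deterministic equivalents and consistent estimators for the linear system that defines the optimal weights of a multi-target shrinkage estimator of the precision matrix. We give a short proof of these results when $p/n\to c\in(0,1)$, assuming independent standardized entries with bounded $4+\epsilon$ moments, population eigenvalues in a fixed compact subset of $(0,\infty)$, and non-random targets of bounded normalized Frobenius norm. The proof rests on two exact leave-one-out identities and quotes no theorem of random matrix theory. Consistency of the clipped weights follows when the system is uniformly invertible and the oracle weights satisfy their constraints asymptotically. These two conditions are implicit in the original argument, and examples show that the conclusion fails if either is dropped.

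**Keywords:** Frobenius norm; leave-one-out; linear shrinkage; multiple targets; precision matrix

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, the inverse sample covariance matrix is a poor estimator of the precision matrix. Bodnar et al. [1] improved it by shrinkage towards a target matrix, and Xue and Wang [2] allowed several targets. The main result of [2] has three parts. The linear system for the optimal weights has a deterministic equivalent, this equivalent can be estimated from the data, and the resulting weights are strongly consistent [2, Theorems 1–3].

The probabilistic work behind these statements is quoted from [1, Theorem 3.2]. That theorem is obtained through Stieltjes transforms, from the Marchenko–Pastur equation (Silverstein [3]) and the resolvent approximation of Rubio and Mestre [4]. Stark and Dörnemann [5] recently gave a counterexample to an averaging lemma of [4] and a new proof of the resolvent approximation. Their almost sure results assume eight moments and keep the spectral parameter away from zero, which is the point needed here.

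Shorter arguments exist for neighbouring problems. For Gaussian data, the expectations of the relevant traces follow from the Stein–Haff identity [6], and Benaych-Georges [7] gave a short proof of the related formula of Ledoit and Péché [8]. Yaskov [9] gave a short leave-one-out proof of the Marchenko–Pastur theorem. Closest to our approach are Dereziński et al. [10], who bound the bias of an unregularized inverse by leave-one-out, and Morisset et al. [11], who estimate the Frobenius error of a precision matrix estimator. The latter assume concentration of the data and a well-conditioned leave-one-out covariance matrix.

This paper works with the inverse itself. Removing one observation produces two random coefficients, and the sum of each over the sample is known exactly. Neither coefficient has to be approximated. For the first one this device goes back to [3]. Using it for the second one as well gives the Frobenius norm in the same step as the linear traces. The argument therefore needs no limiting spectral distribution, fixed-point equation, differentiation of a resolvent, or passage of a spectral parameter to zero.

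We also prove the required lower bound on the smallest eigenvalue, although sharper bounds are known (Bai and Yin [12]; Chafaï and Tikhomirov [13]). We use the barrier method of Batson et al. [14] and Srivastava and Vershynin [15], with a step adapted from Yaskov [16, Lemmas 4.1 and 4.2]. Running the barrier in two stages covers every $c<1$. Apart from elementary linear algebra and probability, the only results quoted in the proofs are the martingale inequalities of Burkholder [17] and Azuma [18].

Section 2 states the results. Theorems 1 and 2 are those of [2], under weaker assumptions. Theorem 3 of [2] is false if read literally, so our Theorem 3 makes its two implicit conditions explicit. Section 3 shows that neither can be dropped. The supplementary result of [2] for $p/n\to0$ is not considered. The proofs are in the appendix.

## 2. Multi-target linear shrinkage estimator

Let $Y_n$ be a real $p\times n$ random matrix with columns $y_1,\dots,y_n$. The observations are $x_j=\Sigma_n^{1/2}y_j$, and $S_n=\frac1n\sum_jx_jx_j'$. We write

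$$G=S_n^{-1},\qquad P=\Sigma_n^{-1},\qquad c_n=p/n,\qquad \tau(M)=\tfrac1p\operatorname{tr}M .$$

The Frobenius norm is $\|\cdot\|_F$, the $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\preceq$ is the positive semidefinite order. We assume throughout that $c_n\to c\in(0,1)$ and that the following conditions hold.

**(C1)** For each $n$, the entries of $Y_n$ are independent with mean zero and variance one. Their absolute moments of order $4+\epsilon$ are at most $\mu$, for fixed $\epsilon>0$ and $\mu<\infty$.

**(C2)** For large $n$, the eigenvalues of the non-random covariance matrix $\Sigma_n$ lie in a fixed interval $[h_0,h_1]\subset(0,\infty)$.

**(C3)** The number $k$ of targets is fixed. The targets $\Pi_1,\dots,\Pi_k$ are non-random and symmetric, with $\|\Pi_i\|_F^2=O(p)$.

Unlike [2], we do not require identically distributed entries, a limiting population spectrum, or positive definite targets. Lemma 3 in the appendix shows that, almost surely, $G$ exists for all large $n$.

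For $\Omega=(\omega_1,\dots,\omega_k)'$, the estimator of [2] is $G-\sum_i\omega_i(G-\Pi_i)$. Its normalized Frobenius loss is

$$L(\Omega)=\tau[(G-P)^2]-2\Omega'B_n+\Omega'A_n\Omega,$$

where

$$(A_n)_{ij}=\tau[(G-\Pi_i)(G-\Pi_j)],\qquad (B_n)_i=\tau[(G-P)(G-\Pi_i)].\tag{1}$$

The oracle weights $\Omega^*$ solve $A_n\Omega^*=B_n$. The next lemma removes the unknown matrix $P$ from this system.

**Lemma 1.** *Assume (C1) and (C2), and let $T=T_n$ be non-random $p\times p$ matrices with $\|T\|_F^2=O(p)$. Then*

$$r(T):=\tau(PT)-(1-c_n)\tau(GT)\xrightarrow{a.s.}0,\tag{2}$$

$$r_*:=\tau(PG)-(1-c_n)\tau(G^2)+c_n\tau(G)^2\xrightarrow{a.s.}0.\tag{3}$$

Put $Q=P/(1-c)$ and $\sigma^2=c\,\tau(P)^2/(1-c)^3$. In this notation, the deterministic equivalents of [2] are

$$(A_0)_{ij}=\sigma^2+\tau[(Q-\Pi_i)(Q-\Pi_j)],\qquad (B_0)_i=\sigma^2+\tau[(Q-P)(Q-\Pi_i)].$$

**Theorem 1.** *Under (C1)–(C3), $A_n-A_0\to0$ and $B_n-B_0\to0$ almost surely.*

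The estimators proposed in [2] are $\widehat A_0=A_n$ and

$$(\widehat B_0)_i=c_n\big\{\tau(G^2)+\tau(G)^2-\tau(G\Pi_i)\big\}.\tag{4}$$

**Theorem 2.** *Under (C1)–(C3), $\widehat A_0-A_0\to0$, $\widehat B_0-B_0\to0$ and $\widehat B_0-B_n\to0$ almost surely.*

Let $\widetilde\Omega=A_n^{-1}\widehat B_0$ and $\Omega_0=A_0^{-1}B_0$ when the inverses exist. The weights are meant to lie in

$$\Delta=\{\Omega:\ \omega_i\ge0\text{ for all }i,\ \ \omega_1+\dots+\omega_k\le1\},$$

and [2] clips them as follows. Write $[t]=\max(0,\min(1,t))$ and $\beta=\sum_i\omega_i$. Set $\Phi(\Omega)=0$ if $\beta\le0$. Otherwise set

$$\Phi_i(\Omega)=[\beta]\,[\omega_i/\beta]\quad(2\le i\le k),\qquad \Phi_1(\Omega)=[\beta]-\sum_{i\ge2}\Phi_i(\Omega).$$

The final weights are $\widehat\Omega=\Phi(\widetilde\Omega)$.

**Theorem 3.** *Assume (C1)–(C3) and*

$$\liminf_{n\to\infty}\lambda_{\min}(A_n)>0\quad a.s.\tag{5}$$

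*Then $\widetilde\Omega-\Omega^*$, $\Omega^*-\Omega_0$ and $\widehat\Omega-\Phi(\Omega^*)$ tend to zero almost surely. If in addition*

$$\operatorname{dist}(\Omega^*,\Delta)\xrightarrow{a.s.}0,\tag{6}$$

*then $\widehat\Omega-\Omega^*\to0$ almost surely.*

Theorem 3 of [2] asserts the last conclusion assuming only that $A_n$ is invertible. Its derivation uses (5) in passing from the coefficients of the system to the solution. It uses (6) in treating the solution of $A_n\Omega^*=B_n$ as a point of $\Delta$.

Under invertibility alone, the unclipped weights still attain the oracle loss. This complement is not needed for Theorems 1–3.

**Proposition 1.** *Assume (C1)–(C3) and that, almost surely, $A_n$ is invertible for all large $n$. Then $L(\widetilde\Omega)-L(\Omega^*)\to0$ almost surely.*

## 3. Examples

Both examples satisfy all the stated hypotheses of [2, Theorem 3]. Take standard Gaussian entries, $\Sigma_n=I$ and $p=\lfloor n/2\rfloor\ge2$. Lemma 1 gives $m_1:=\tau(G)\to2$ and $m_2:=\tau(G^2)\to8$ almost surely.

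### 3.1. Condition (6) cannot be dropped

Let $k=1$ and $\Pi_1=\frac32I$. Then

$$A_n=m_2-3m_1+\tfrac94\to\tfrac{17}4,\qquad B_n=m_2-\tfrac52m_1+\tfrac32\to\tfrac92 .$$

Thus (5) holds and $\Omega^*\to18/17$, whereas $\widehat\Omega\le1$.

### 3.2. Condition (5) cannot be replaced by invertibility

Let $k=2$, $\Pi_1=(1+t_n)I$ and $\Pi_2=(1-t_n)I$, with $0<t_n<1/2$. Almost surely $G$ is not a multiple of $I$, so the Gram matrix $A_n$ is invertible. The weights $(\frac12,\frac12)'$ have zero loss. Hence $\Omega^*=(\frac12,\frac12)'\in\Delta$, whether or not the minimization is constrained.

Put $\beta=\tilde\omega_1+\tilde\omega_2$ and $\gamma=\beta+t_n(\tilde\omega_1-\tilde\omega_2)$, so that $\sum_i\tilde\omega_i(G-\Pi_i)=\beta G-\gamma I$. The system $A_n\widetilde\Omega=\widehat B_0$ is equivalent to

$$\beta m_1-\gamma=c_nm_1,\qquad \beta m_2-\gamma m_1=c_n(m_2+m_1^2).$$

Therefore

$$\beta=\frac{c_nm_2}{m_2-m_1^2}\to1,\qquad t_n(\tilde\omega_1-\tilde\omega_2)=\xi_n:=\frac{c_n(m_1^3-m_2)}{m_2-m_1^2}.$$

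The variable $\xi_n$ does not depend on $t_n$. Replacing $Y_n$ by $sY_n$ multiplies $m_1^3/m_2$ by $s^{-2}$, so $\xi_n$ vanishes at most once on each ray from the origin. Hence $\xi_n\ne0$ almost surely, and we can choose $t_n$ so small that $\Pr(|\xi_n|\le nt_n)\le n^{-2}$.

The Borel–Cantelli lemma now gives $|\tilde\omega_2|\to\infty$ almost surely. Eventually $[\tilde\omega_2/\beta]\in\{0,1\}$, so one coordinate of $\widehat\Omega$ is zero. Thus $\widehat\Omega$ eventually stays at distance at least $1/2$ from $\Omega^*$.

## 4. Conclusions

Under (C1)–(C3) and $p/n\to c\in(0,1)$, the system for the multi-target shrinkage weights is consistently estimated because of the two relations (2) and (3). Each relation is an average of nearly centered quadratic forms with bounded coefficients, so the triangle inequality suffices to control it. Consistency of the clipped weights follows under (5) and (6). The examples show that nearly collinear targets, or oracle weights outside $\Delta$, can destroy it.

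## Appendix

Put $q=2+\epsilon/2$. We use two facts about martingale differences $d_1,\dots,d_m$. Burkholder's inequality [17], followed by the triangle inequality in $L^{q/2}$, gives

$$\Big\|\sum_id_i\Big\|_q^2\le C_q\Big\|\sum_id_i^2\Big\|_{q/2}\le C_q\sum_i\|d_i\|_q^2.\tag{A1}$$

Azuma's inequality [18] states that if all $|d_i|\le1$, then $\Pr(\sum_id_i\le-t)\le e^{-t^2/(2m)}$ for $t>0$.

The first auxiliary lemma is a standard bound for quadratic forms, cf. [19, Lemma 2.7].

**Lemma 2.** *Under (C1), there is $C_1=C_1(\epsilon,\mu)$ such that $\|y'My-\operatorname{tr}M\|_q\le C_1\|M\|_F$ for every column $y$ of $Y_n$ and every non-random real $p\times p$ matrix $M$.*

**Proof.** Let $\eta_1,\dots,\eta_p$ be the entries of $y$. Then $y'My-\operatorname{tr}M$ is the sum of the martingale differences

$$d_i=M_{ii}(\eta_i^2-1)+\eta_i\sum_{l<i}(M_{il}+M_{li})\eta_l .$$

Since $2q=4+\epsilon$, independence and (A1) for the inner sum give $\|d_i\|_q^2\le C\sum_{l\le i}(M_{il}^2+M_{li}^2)$. Apply (A1) once more. □

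**Lemma 3.** *Under (C1) and (C2), there is a constant $\kappa$ such that, almost surely, for all large $n$,*

$$S^{(j)}:=S_n-\tfrac1nx_jx_j'\succeq\kappa^{-1}I\qquad(j=1,\dots,n).$$

**Proof.** Put $C_2=1+2C_1^2$. Fix $\theta\in(c,1)$, and then $K\ge1$ so large that $a:=1/(1+K+C_2)$ satisfies $a\theta>c/K$. Put $b=1/(1+K+C_2K)$.

Fix $j$. Let $z_1,\dots,z_{n-1}$ be the columns of $Y_n$ other than $y_j$, and let $W_m=\sum_{i\le m}z_iz_i'$. Starting from $\ell_0=-p/K$, we construct a nondecreasing sequence $\ell_m$ such that

$$R_m:=(W_m-\ell_mI)^{-1}\succ0,\qquad \operatorname{tr}R_m\le K.\tag{A2}$$

This holds for $m=0$. Given $R=R_{m-1}$ and $z=z_m$, define

$$U=\frac{z'R^2z}{\operatorname{tr}R^2},\qquad V=z'Rz,\qquad \rho=\max(1,\|R\|_F),\qquad D_m=\frac{U}{1+V+\rho U},$$

and set $\ell_m=\ell_{m-1}+D_m$. Note that $0\le D_m<1/\rho\le1$.

Let $\lambda_i$ be the eigenvalues of $(R^{-1}+zz')^{-1}=R-Rzz'R/(1+V)\preceq R$. They satisfy

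$$0<\lambda_i\le\rho,\qquad \sum_i\lambda_i^2\le\operatorname{tr}R^2,\qquad \sum_i\lambda_i=\operatorname{tr}R-\frac{U}{1+V}\operatorname{tr}R^2 .$$

The eigenvalues of $R_m$ are $\lambda_i/(1-D_m\lambda_i)>0$. Since $D_m/(1-\rho D_m)=U/(1+V)$,

$$\operatorname{tr}R_m\le\sum_i\lambda_i+\frac{D_m}{1-\rho D_m}\sum_i\lambda_i^2\le\operatorname{tr}R .$$

This proves (A2).

Next we bound the mean step. Let $\mathrm E_{m-1}$ denote expectation given $z_1,\dots,z_{m-1}$. Conditionally, $U$ has mean $1$ and $V$ has mean at most $K$. By Lemma 2 and $\|R^2\|_F\le\operatorname{tr}R^2$, their conditional standard deviations are at most $C_1$ and $C_1\rho$. The Cauchy–Schwarz inequality gives

$$\mathrm E_{m-1}D_m\ge\frac{(\mathrm E_{m-1}U)^2}{\mathrm E_{m-1}[U(1+V+\rho U)]}\ge\frac1{1+K+C_2\rho}.$$

Since $\rho\le K$, the mean step is always at least $b$. If $\ell_{m-1}\le-K$, then $R\preceq K^{-1}I$, so $\operatorname{tr}R^2\le1$ and $\rho=1$. In that case the mean step is at least $a$.

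Let $N=\lceil\theta n\rceil$. By Azuma's inequality, outside an event of probability at most $2e^{-\sqrt n/2}$, the sums of $D_m-\mathrm E_{m-1}D_m$ over $m\le N$ and over $N<m<n$ both exceed $-n^{3/4}$. Work outside this event, with $n$ large. If $\ell_N\le-K$, then all earlier $\ell_m$ are at most $-K$, and so

$$\ell_N\ge-p/K+a\theta n-n^{3/4}>0,$$

a contradiction. Hence $\ell_N>-K$, and

$$\ell_{n-1}\ge-K+b(n-1-N)-n^{3/4}\ge\delta n,\qquad \delta:=b(1-\theta)/2 .$$

By (A2), $S^{(j)}=\frac1n\Sigma_n^{1/2}W_{n-1}\Sigma_n^{1/2}\succeq\delta h_0I$. Since $\sum_n2ne^{-\sqrt n/2}<\infty$, a union bound over $j$ and the Borel–Cantelli lemma finish the proof, with $\kappa=1/(\delta h_0)$. □

**Proof of Lemma 1.** Let $\mathcal E_j$ be the event $S^{(j)}\succeq\kappa^{-1}I$, and on it put $G_j=(S^{(j)})^{-1}$. We work on $\mathcal E=\bigcap_j\mathcal E_j$, where

$$0\prec G\preceq G_j\preceq\kappa I,\qquad G=G_j-\tfrac1nGx_jx_j'G_j.\tag{A3}$$

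Define

$$u_j=1-\tfrac1nx_j'Gx_j,\qquad v_j=\tfrac1nx_j'G^2x_j .$$

Since $\frac1nx_jx_j'\preceq S_n$ and $G^2\preceq\kappa G$, we have $0\le u_j\le1$ and $0\le v_j\le\kappa$. Since $GS_n=I$, the sums of these coefficients are exactly

$$\sum_ju_j=n-p,\qquad \sum_jv_j=\operatorname{tr}G.\tag{A4}$$

Multiplying the identity in (A3) on the left by $x_j'$, and then by $x_j'G$, gives

$$x_j'G=u_j\,x_j'G_j,\qquad x_j'G^2=u_j\,x_j'G_j^2-v_j\,x_j'G_j .$$

Multiply the first equation on the right by $TPx_j$ and the second by $Px_j$, and average over $j$. The left sides become $\operatorname{tr}(PT)$ and $\operatorname{tr}(PG)$. With (A4) we obtain the exact identities

$$p\,r(T)=\frac1n\sum_ju_je_j(T),\qquad p\,r_*=\frac1n\sum_j\big(u_jf_j-v_je_j(I)\big),\tag{A5}$$

where

$$e_j(T)=x_j'G_jTPx_j-\operatorname{tr}(GT),\qquad f_j=x_j'G_j^2Px_j-\operatorname{tr}G^2 .$$

It remains to bound these errors. Let $M$ be $G_jT$ or $G_j^2$. Both $M$ and $\mathcal E_j$ are determined by the columns other than $y_j$, and

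$$x_j'MPx_j=y_j'\big(\Sigma_n^{1/2}M\Sigma_n^{-1/2}\big)y_j .$$

The matrix in parentheses has trace $\operatorname{tr}M$. On $\mathcal E_j$, its Frobenius norm is at most $\sqrt{h_1/h_0}\,\|M\|_F=O(\sqrt n)$. Applying Lemma 2 conditionally on the other columns gives

$$\big\|\mathbf 1_{\mathcal E_j}(x_j'MPx_j-\operatorname{tr}M)\big\|_q=O(\sqrt n).$$

By (A3), $G_j-G$ has rank at most one and lies between $0$ and $\kappa I$, so $\|G_j-G\|_F\le\kappa$. Hence, on $\mathcal E$,

$$|\operatorname{tr}(G_jT)-\operatorname{tr}(GT)|\le\kappa\|T\|_F=O(\sqrt n),\qquad |\operatorname{tr}G_j^2-\operatorname{tr}G^2|\le\kappa\|G_j+G\|_F=O(\sqrt n).$$

Thus $\mathbf 1_{\mathcal E}e_j(T)$, $\mathbf 1_{\mathcal E}e_j(I)$ and $\mathbf 1_{\mathcal E}f_j$ have $L^q$ norms $O(\sqrt n)$, uniformly in $j$. The coefficients in (A5) are bounded, so the triangle inequality in $L^q$ gives

$$\mathrm E\big[\mathbf 1_{\mathcal E}\,(|r(T)|^q+|r_*|^q)\big]=O(n^{-q/2}).$$

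This is summable because $q>2$. Therefore $\mathbf 1_{\mathcal E}r(T)$ and $\mathbf 1_{\mathcal E}r_*$ tend to zero almost surely. By Lemma 3, almost surely $\mathbf 1_{\mathcal E}=1$ for all large $n$. □

**Proof of Theorem 1.** Almost surely $G\preceq\kappa I$ for large $n$, so we may replace $c_n$ by $c$ in Lemma 1. Use (2) with $T\in\{I,P,\Pi_1,\dots,\Pi_k\}$, and substitute the cases $T=I$ and $T=P$ into (3). This gives, almost surely,

$$\tau(GT)=\tau(QT)+o(1),\qquad \tau(G^2)=\tau(Q^2)+\sigma^2+o(1).\tag{A6}$$

Expanding the products in (1) and inserting (A6) gives $A_n=A_0+o(1)$ and $B_n=B_0+o(1)$. □

**Proof of Theorem 2.** By (1) and (4),

$$(B_n-\widehat B_0)_i=r(\Pi_i)-r_*.\tag{A7}$$

This tends to zero almost surely by Lemma 1. The other two assertions now follow from Theorem 1. □

**Proof of Theorem 3.** All statements below hold almost surely. By (5) and Theorem 1, $A_n^{-1}$, $A_0^{-1}$, $B_n$ and $B_0$ are bounded for large $n$, and hence so are $\Omega^*$ and $\Omega_0$. Theorems 1 and 2 give

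$$\widetilde\Omega-\Omega^*=A_n^{-1}(\widehat B_0-B_n)\to0,\qquad \Omega^*-\Omega_0=A_n^{-1}\{B_n-B_0-(A_n-A_0)\Omega_0\}\to0 .$$

The map $\Phi$ is continuous on $\mathbb R^k$; at $\beta=0$ this follows from $|\Phi_i|\le k[\beta]$. It is therefore uniformly continuous on bounded sets, and $\widehat\Omega-\Phi(\Omega^*)\to0$. Finally, $\Phi$ fixes every point of $\Delta$, so (6) implies $\Phi(\Omega^*)-\Omega^*\to0$. □

**Proof of Proposition 1.** For $w\in\mathbb R^k$, put $\beta=\sum_iw_i$, $T=\sum_iw_i\Pi_i$ and $s=(\beta^2+\tau(T^2))^{1/2}$. Choose a non-random orthonormal basis of the span of the targets for the inner product $\tau(T_1T_2)$. It has at most $k$ elements. Applying (2) to each of them shows that, almost surely, $r(T)=o(s)$ uniformly in $w$. By (A6) and (A7), again uniformly in $w$,

$$w'(B_n-\widehat B_0)=r(T)-\beta r_*=o(s),$$

$$w'A_nw=\tau[(\beta G-T)^2]=\sigma^2\beta^2+\tau[(\beta Q-T)^2]+o(s^2).$$

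We have $\sigma^2\ge c/h_1^2$ and $\tau(T^2)\le2\tau[(\beta Q-T)^2]+2\beta^2\tau(Q^2)$, with $\tau(Q^2)$ bounded. Hence there is a constant $C$ such that $s^2\le C\,w'A_nw$ for all $w$, once $n$ is large.

Now take $w=\Omega^*-\widetilde\Omega$, so that $A_nw=B_n-\widehat B_0$. Then $w'A_nw=o\big((w'A_nw)^{1/2}\big)$, and therefore

$$L(\widetilde\Omega)-L(\Omega^*)=w'A_nw\to0\quad a.s.\qquad\square$$
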